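# Link-State Routing with Any Continuously Decaying Split Can Approach Optimal Traffic Engineering, but the Weights Are PPAD-Hard to Find

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which traffic-allocation functions make link-state routing optimal, and what it costs to configure them. In protocols like OSPF and DEFT, a router divides traffic among its links in proportion to a non-increasing function of each link's shortest-distance gap. It has been suggested that only the exponential function can realize optimal traffic engineering. We show that link weights can come arbitrarily close to the optimum on every network if and only if the function is continuous and decays to zero. They can always attain the optimum if and only if the function also reaches zero. In particular, DEFT is optimal to any desired accuracy. However, for each of these functions there is a constant ε > 0 such that finding weights within a factor 1 + ε of the best maximum link utilization is PPAD-hard, even in acyclic networks with two destinations. Under mild regularity conditions, which DEFT satisfies, the problem is PPAD-complete.

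## 1. INTRODUCTION

A link-state protocol gives the operator one parameter per link. Routers turn these weights into shortest distances, and then into a *gap* for each outgoing link, which measures how much longer the best path through that link is than the best path overall. A *traffic-allocation function* Γ converts gaps into splitting ratios. OSPF uses the step function that keeps only links with zero gap. Fong et al. [4] proposed softer rules, and DEFT [2] uses $\Gamma(h)=e^{-h}$ on the links that lead closer to the destination. *Traffic engineering* (TE) is the task of choosing weights whose link loads are as good as those of the best multi-commodity flow. In this paper, we treat Γ itself as the unknown.

### 1.1 Limitations of Existing Results

For the step function, the picture is negative. The best weights can be far from the multi-commodity optimum and are NP-hard to find [5], or even to approximate within any constant factor [6].

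For the exponential function, Xu, Chiang and Rexford [1] stated that optimal weights always exist and can be computed in polynomial time. They also suggested that no other function has this property [1, Appendix A]. Their entropy-maximization argument, however, splits traffic exponentially over *paths*, which differs from splitting it exponentially over *links*. Suppose $s$ has a link of weight 2 to $t$ and a link of weight 1 to $u$, while $u$ has $k$ links of weight 1 to $t$. The link rule sends half of the traffic through $u$, whereas the path rule sends $k/(k+1)$.

The published version [3] therefore introduces a path-based protocol, PEFT, and proves optimality for PEFT rather than for DEFT. Later optimal protocols add a second weight per link [7] or adapt the splitting ratios iteratively [8]. For DEFT, the single-destination case is solvable in polynomial time [2], and experiments come close to the optimum [1, 2]. To our knowledge, neither its optimality nor its complexity has been established for general traffic matrices.

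### 1.2 Optimal Routing Without Exponentials

We ask two questions: *(i) which allocation functions can realize optimal TE?* and *(ii) can any of them be configured efficiently?*

The answer to the first is that a function works on every network as soon as it works on two parallel links (Theorem 1). The exponential is one of many such functions. The linear rule $\max\{0,1-h\}$ even attains optima that the exponential only approaches.

The answer to the second is **no**, unless every problem in PPAD can be solved in polynomial time (Theorem 2). PPAD [11] is the class that captures the computation of Brouwer fixed points and Nash equilibria. Thus the existence claim of [1] holds to arbitrary accuracy, its uniqueness conjecture is false, and its polynomial-time claim fails under a standard complexity assumption. Table 1 compares the schemes.

| | OSPF | PEFT | DEFT | Any continuous Γ decaying to 0 |
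|---|---|---|---|---|
| Splitting | Even | By path length | By gap | By gap |
| Optimal TE, to any accuracy | No | Yes | *Yes* | *Yes* |
| Finding the weights | NP-hard | Convex optimization | *PPAD-complete* | *PPAD-hard* |

**Table 1: Link-state schemes compared (results of this paper in *italics*)**

Several of our tools come from earlier work. Cole, Dodis and Roughgarden [10] used a fixed-point argument to obtain optimal tolls for selfish users. The shortest-path representation of optimal routings is due to Wang, Wang and Zhang [9], and separate weights for selecting and splitting appear in [1, Appendix B] and [7]. Our reduction starts from the Pure-Circuit problem of Deligkas et al. [12]. Traffic equilibria are known to be PPAD-hard with commodity-specific or non-separable costs [13, 14]. In our problem all commodities share one set of weights, and the target loads solve a linear program.

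Sec. 2 gives the model and Sec. 3 states the results. Sec. 4 proves that good weights exist, and Sec. 5 proves that they are hard to find. Sec. 6 concludes. Membership in PPAD is shown in Appendix A, and total link cost is treated in Appendix B.

## 2. BACKGROUND ON OPTIMAL TE

### 2.1 Routings and Objectives

A network is a directed graph $(\mathbb V,\mathbb E)$ with $N$ nodes, $E$ links and capacities $c_e>0$. Parallel links are allowed. The demand from $s$ to $t$ is $D(s,t)\ge0$, and it is zero unless $s$ can reach $t$. A *routing* is a multi-commodity flow that carries all demands. We write $f_e^t$ for its flow to $t$ on link $e$, and $f_e=\sum_t f^t_e$ for the load. A vector $\tilde c$ is *achievable* if it is the load vector of some routing.

Two objectives are standard. The *maximum link utilization* (MLU) is $\max_e f_e/c_e$. The *total link cost* [5] is a sum over links of a convex piecewise-linear function of $f_e$. Its slopes are 1, 3, 10, 70, 500 and 5000, with breakpoints at utilizations 1/3, 2/3, 9/10, 1 and 11/10. "The optimum" always means the minimum over all routings.

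### 2.2 Link-State Routing Protocols

Given weights $w_e>0$, let $d_u^t$ be the shortest distance from $u$ to $t$. The gap of $e=(u,v)$ is

$$h_e^t=w_e+d_v^t-d_u^t\ \ge 0 .$$

Traffic for $t$ stops at $t$ and never uses a link whose head cannot reach $t$.

An *allocation function* is a non-increasing $\Gamma:[0,\infty)\to[0,1]$ with $\Gamma(0)=1$. As in [1], it defines two protocols.

- In the **all-paths version**, each node splits its traffic for $t$ among its outgoing links in proportion to $\Gamma(h_e^t)$.
- In the **downward version**, links with $d_v^t\ge d_u^t$, that is, with $h_e^t\ge w_e$, are *barred*. The split is made among the remaining links.

For $\Gamma(h)=e^{-h}$, these are the rules $\Gamma_X$ and $\Gamma_D$ (DEFT) of [1].

Every node $u\ne t$ that can reach $t$ has a zero-gap link. This link is never barred, and it receives the largest share, which is at least $1/E$. Hence a packet arrives within $N$ hops with probability at least $E^{-N}$ from any position, and the loads are finite and uniquely determined. We write $f(w)$ for the loads of the all-paths version. If Γ is continuous, then so is $f(w)$.

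Let $\mathrm{SP}(w)=\sum_{s,t}D(s,t)\,d_s^t$. Path decomposition gives $\langle w,\tilde c\rangle\ge \mathrm{SP}(w)$ for every achievable $\tilde c$, with equality for shortest-path routings. Substituting $w_e=h_e^t+d_u^t-d_v^t$ and using flow conservation gives

$$\langle w,f\rangle=\mathrm{SP}(w)+\sum_{t,e}f_e^t\,h_e^t . \tag{1}$$

This identity holds for any routing $f$ produced by either version, even one produced from weights other than $w$.

### 2.3 Definitions of Optimality

A protocol is *optimal on a network* if, for every traffic matrix, every achievable $\tilde c$ and every $\varepsilon>0$, some weights give each link $e$ a load of at most $\tilde c_e+\varepsilon$. It is *exactly optimal* if this also holds for $\varepsilon=0$.

The vector $\tilde c$ plays the role of the "necessary capacities" of [1]. An optimal protocol approaches the optimum of every continuous non-decreasing objective, and an exactly optimal protocol attains it.

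## 3. OPTIMAL TE WITH GENERAL ALLOCATION FUNCTIONS

This section states the main results, whose proofs follow in Secs. 4 and 5 and the appendices. We call an allocation function *admissible* if it is continuous and $\Gamma(h)\to0$ as $h\to\infty$.

### 3.1 Which Functions Are Optimal

**Theorem 1.** *Fix an allocation function Γ and either version of the protocol.*

*(a) The following are equivalent: the protocol is optimal on every network; it is optimal on two parallel links; Γ is admissible.*

*(b) The following are equivalent: the protocol is exactly optimal on every network; it is exactly optimal on two parallel links; Γ is continuous and $\Gamma(S)=0$ for some $S$.*

No smoothness, strict monotonicity or rate of decay is required.

### 3.2 Complexity of Optimizing Link Weights

Inputs and weights are now rational numbers written in binary.

**Theorem 2.** *For every admissible Γ there is a constant $\varepsilon_\Gamma>0$ such that, for either version, it is PPAD-hard to find weights whose MLU is at most $1+\varepsilon_\Gamma$ times the optimum. This holds for acyclic networks with two destinations, bounded out-degree, no parallel links, and no path of more than seven links. On the same networks, it is PPAD-hard to find weights whose total link cost is within a certain additive constant $\varepsilon'_\Gamma>0$ of the optimum.*

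Call an admissible Γ *tame* if it is Lipschitz, is $O(h^{-\alpha})$ for some $\alpha>0$, and can be evaluated to $b$ bits in time polynomial in $b$ and the length of its argument. Both $e^{-h}$ and $\max\{0,1-h\}$ are tame.

**Theorem 3.** *For tame Γ and either version, the following problem is in PPAD: given a network, demands and a rational $\varepsilon>0$, find weights whose MLU is at most $1+\varepsilon$ times the optimum. The problem is therefore PPAD-complete.*

In contrast with OSPF, this search problem cannot be NP-hard unless NP = coNP [16].

## 4. THEORETICAL FOUNDATIONS

We prove Theorem 1 in three steps.

- Two parallel links show that the conditions on Γ are necessary.
- Under large weights, every admissible rule uses nearly shortest paths. An overloaded link therefore cannot keep a very high weight, and Brouwer's theorem turns this observation into good weights.
- If Γ reaches zero, the loads can be confined to one face of the polyhedron of achievable loads, where a second fixed-point argument hits the target exactly.

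### 4.1 Two Parallel Links

Send one unit over two parallel links. Neither link is ever barred, so the ratio of the smaller load to the larger is $\Gamma(|w_1-w_2|)$. For $\gamma\in[0,1]$, the achievable vector $(1,\gamma)/(1+\gamma)$ can be approached only if γ lies in the closure of the range of Γ. It can be attained only if γ lies in the range itself.

A non-increasing function whose range is dense in $[0,1]$ has no jumps and tends to zero. This proves necessity in both parts of Theorem 1.

### 4.2 Link Weights from a Fixed Point

Let Γ be admissible, let $\tilde c$ be achievable, and let $\varepsilon>0$. Set $\Lambda=2+2\|\tilde c\|_1/\varepsilon$. Choose $h_0>0$ with

$$\Gamma(h_0)\le \frac1{EN(1+\Lambda)},$$

and put $K=Eh_0$. Define a continuous map $T$ from the box $W=[K,(1+\Lambda)K]^{\mathbb E}$ to itself by

$$T_e(w)=K+\Lambda K\min\Big\{1,\ \frac{(f_e(w)-\tilde c_e)^+}{\varepsilon}\Big\}. \tag{2}$$

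**Lemma 1.** *If $w\in W$ and $\|T(w)-w\|_\infty\le K$, then in both versions every link $e$ has load at most $\tilde c_e+2\varepsilon$.*

**Proof:** Write $f=f(w)$. Every finite gap $h$ is at most $N(1+\Lambda)K$. Treating $h\le h_0$ and $h>h_0$ separately gives $h\Gamma(h)\le K/E$. The values of Γ at a node sum to at least 1, so the mean gap of the traffic leaving any node is at most $K$. By (1),

$$\langle w,f-\tilde c\rangle\le K\|f\|_1 . \tag{3}$$

If $f_e\ge\tilde c_e$, we use $w_e\ge K$. If $f_e<\tilde c_e$, then $T_e(w)=K$, so $w_e\le2K$. In both cases,

$$w_e(f_e-\tilde c_e)\ge Kf_e-2K\tilde c_e .$$

Suppose that some link has $f_e>\tilde c_e+\varepsilon$. Then $w_e\ge\Lambda K$, and the bound for this link improves by $(\Lambda-1)K\varepsilon$. Summing over links,

$$\langle w,f-\tilde c\rangle\ge K\|f\|_1-2K\|\tilde c\|_1+(\Lambda-1)K\varepsilon>K\|f\|_1,$$

which contradicts (3). Hence $f_e\le\tilde c_e+\varepsilon$ for all $e$.

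Now consider the downward version. A barred link has gap at least $K\ge h_0$. At any node, the all-paths version therefore gives the barred links total probability at most $1/(N(1+\Lambda))$. Conditioned on avoiding them, it makes the downward choice.

A downward path has fewer than $N$ links, so its all-paths probability is at least $\Lambda/(1+\Lambda)$ times its downward probability. The downward load of $e$ is thus at most $(1+1/\Lambda)(\tilde c_e+\varepsilon)\le\tilde c_e+2\varepsilon$. ■

By Brouwer's theorem, $T$ has a fixed point, which proves Theorem 1(a). For DEFT, weights of at most $(1+\Lambda)E\ln(EN(1+\Lambda))$ suffice.

### 4.3 Exact Optimality

Let Γ be continuous with $\Gamma(S)=0$. If all weights are at least $S$, every used link has $h_e^t<S\le w_e$. The two versions then coincide and are loop-free, and (1) gives

$$\langle w,f(w)\rangle\le \mathrm{SP}(w)+R,\qquad R=NS\sum_{s,t}D(s,t). \tag{4}$$

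Let $Q$ be the polyhedron of vectors that are componentwise at least some achievable vector. We may replace $\tilde c$ by a minimal point of $Q$ below it. Let $F$ be the face of $Q$ that contains $\tilde c$ in its relative interior, and choose $\hat w$ such that $F$ is the set of minimizers of $\langle\hat w,\cdot\rangle$ on $Q$.

Since $Q$ is closed upward, $\hat w\ge0$. If $\hat w_e=0$, then raising coordinate $e$ of $\tilde c$ stays in $F$. As $\tilde c$ is in the relative interior, lowering it slightly also stays in $F$, contrary to minimality. So $\hat w>0$.

Let $L$ be the linear space parallel to $F$. Choose $\rho>0$ such that $\tilde c+y\in F$ whenever $y\in L$ and $\|y\|_2\le\rho$. Let $B$ be the closed ball in $L$ of radius $r=(R+1)/\rho$ about the origin. For $z\in B$, put $w(z)=A\hat w+z$, where $A$ is a large constant.

Gaps under $w(z)$ differ from $A$ times the gaps under $\hat w$ by at most $2Nr$. So for large $A$, all weights are at least $S$, and every link with positive $\hat w$-gap has $w(z)$-gap at least $S$. Traffic then uses only links of zero $\hat w$-gap. Applying (1) to $\hat w$ gives $f(w(z))\in F$. Hence

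$$G(z)=f(w(z))-\tilde c$$

is a continuous map from $B$ to $L$, and it remains to find a zero of $G$.

If $L=\{0\}$, there is nothing to prove. Otherwise take $\|z\|_2=r$ and $y=\tilde c-\rho z/r\in F$. Since $\langle\hat w,\cdot\rangle$ is constant on $F$, (4) gives

$$\langle z,G(z)\rangle+\rho r=\langle z,f(w(z))-y\rangle=\langle w(z),f(w(z))-y\rangle\le R .$$

Thus $\langle z,G(z)\rangle<0$ on the boundary of $B$. If $G$ had no zero, the map $z\mapsto rG(z)/\|G(z)\|_2$ would have a fixed point. That point would lie on the boundary and satisfy $\langle z,G(z)\rangle>0$, a contradiction. This completes the proof of Theorem 1. ■

## 5. HARDNESS OF COMPUTING LINK WEIGHTS

The reduction uses two destinations. We call traffic for $t_0$ *background* and traffic for $t_1$ *signal*. There are three ideas.

- The operator controls every weight, so the network has no built-in constants. We create them with heavy background traffic and tight capacities, which pin the gaps of most links.
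- A node shows its upstream neighbors only its shortest distance. It can therefore advertise the length of one link while sending almost all signal over a bundle of slightly longer links. This lets us read a distance while barely loading the link that determines it.
- A link with small capacity converts signal load back into distance, because an excess must be repelled by a large gap.

### 5.1 Pure-Circuit

An instance of Pure-Circuit has variables and gates, and cycles are allowed. Each variable is the output of exactly one gate, and the variables of a gate are distinct. A solution gives each variable a value in $\{0,1,\bot\}$ subject to the following rules.

- **NOT:** input 0 forces output 1, and input 1 forces output 0.
- **NAND:** if either input is 0, the output is 1. If both are 1, the output is 0.
- **PURIFY** (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

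**Fact 1** [12, Corollary 2.3]. *Finding a solution is PPAD-complete, even when every variable is an input of exactly one gate.*

### 5.2 Constructing the Network

**Constants.** All constants below depend only on Γ.

Call $a>0$ *sharp* if $\Gamma(a')>\Gamma(a)>\Gamma(a'')$ whenever $a'<a<a''$. The function Γ takes every value in $(0,1)$, and it takes all but countably many of them at a single point. So there are uncountably many sharp points, and we can fix four of them with

$$a_0<a_1<a_2<a_3<2a_0 .$$

Put $\tau^-=a_2-a_1$ and $\tau^+=a_3-a_1$. Choose a rational $X$ with $\tau^+<X<a_0$, and then $\delta>0$ with

$$10\delta\le\min\{a_1-a_0,\ \tau^-,\ \tau^+-\tau^-,\ X-\tau^+,\ a_0-X\}. \tag{5}$$

Let $\sigma=\Gamma/(1+\Gamma)$. As $a_1$ is sharp, there are rationals $\kappa,\lambda\in(0,1)$ with

$$\sigma(a_1+\delta)+6\lambda\ \le\ \kappa\ \le\ \sigma(a_1-\delta)-6\lambda . \tag{6}$$

Choose $\eta>0$ smaller than $\Gamma(a-\delta)-\Gamma(a)$ and $\Gamma(a)-\Gamma(a+\delta)$ for every $a\in\{a_0,\dots,a_3\}$. For these $a$ we have $\eta<\Gamma(a)<1-\eta$, and

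$$|\Gamma(h)-\Gamma(a)|\le\eta\ \Longrightarrow\ |h-a|\le\delta . \tag{7}$$

Let $\gamma(a)$ be a rational within $\eta/2$ of $\Gamma(a)$. Finally, choose integers

$$k\ge\frac1{\lambda\Gamma(a_3)},\qquad U\ge1+\frac6\eta,\qquad M\ge\frac{(k^2+2)U}{\lambda}.$$

Note that $\gamma(a)<1$ and $U\gamma(a)\ge3$.

**Inverters.** We first rewrite the circuit using one kind of element. An *inverter* $i$ has a set $J_i$ of one or two input inverters and a threshold $\tau_i\in\{\tau^-,\tau^+\}$.

- The output of a NOT or NAND gate becomes an inverter with the same inputs and threshold $\tau^-$.
- A PURIFY gate with input $j$ and outputs $o,o'$ becomes four inverters. Two new inverters $b,b'$ read $j$, with thresholds $\tau^-$ and $\tau^+$ respectively. Then $o$ reads $b$ and $o'$ reads $b'$, both with threshold $\tau^-$.

Each inverter is read by at most two others.

**Nodes and links.** Inverter $i$ has a *root* $r_i$, a *reader* $q_i$, a *writer* $p_i$ and a *valve* $v_i$. Table 2 lists its links, where $C_i$ denotes the total capacity entering $v_i$. Links with a nominal length are called *pinned*, and the listed links into $t_0$ are called *drains*. Since $3\le C_i\le(k^2+2)U$, each drain of $v_i$ has positive capacity at most λ.

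| Link | Copies | Nominal length | Capacity of each copy |
|---|---|---|---|
| $r_i\to q_i$ | 1 | $a_1$ | $U\gamma(a_1)$ |
| $r_i\to t_1$ | 1 | $a_1+\tau_i$ | $U\gamma(a_1+\tau_i)$ |
| $q_i\to v_j$ for each $j\in J_i$ | 1 | $a_1$ | $U\gamma(a_1)$ |
| $q_i\to p_i$ | $k$ | $a_3$ | $U\gamma(a_3)$ |
| $p_i\to v_i$ | $k$ | $a_0$ | $kU\gamma(a_0)$ |
| $p_i\to t_1$ | 1 | $a_0$ | $kU\gamma(a_0)$ |
| $v_i\to t_1$ | 1 | none | $\kappa$ |
| $r_i\to t_0$ and $q_i\to t_0$ | 1 each | none | $U$ |
| $p_i\to t_0$ | 1 | none | $kU$ |
| $v_i\to t_0$ | $M$ | none | $(C_i-\kappa)/M$ |

**Table 2: The links of inverter $i$**

We also add a link $t_1\to t_0$. Its capacity is the total capacity entering $t_1$ minus the number of inverters. The network is acyclic.

**Demands.** Each root, reader and writer originates a total demand equal to its outgoing capacity minus its incoming capacity, which is positive by Table 2. One unit of each root's demand goes to $t_1$. All other demand goes to $t_0$.

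Send each unit of signal on its link $r_i\to t_1$, and fill all remaining capacity with background. Flow is conserved, so this is a routing with $f_e=c_e$ on every link. The optimal MLU is therefore at most 1.

### 5.3 Capacities Pin the Gaps

To cover both versions, we let each link have an arbitrary cutoff $\theta_e\in(0,\infty]$, and bar it for $t$ exactly when $h_e^t\ge\theta_e$. The all-paths version has $\theta_e=\infty$, and the downward version has $\theta_e=w_e$.

Write $h_e$ for the gap of $e$ toward $t_0$, and $g_e$ for its gap toward $t_1$. Drains carry no signal.

**Lemma 2.** *There is an $\varepsilon_\Gamma>0$ such that any weights with MLU at most $1+\varepsilon_\Gamma$ satisfy the following.*

*(i) Every link in Table 2 has $|f_e-c_e|\le\lambda$.*

*(ii) Every pinned link of nominal length $a$ has $|h_e-a|\le\delta$ and $h_e<\theta_e$.*

**Proof:** (i) Let $u$ be the tail of the link, and consider the set of nodes that can reach $u$, including $u$. This set has at most eight nodes, no link enters it, and every outgoing link of $u$ leaves it. The total load leaving the set equals the demand originating in it, which equals the total capacity leaving it. That capacity is at most a constant $C^*$.

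Take a rational $\varepsilon_\Gamma$ with $0<\varepsilon_\Gamma\le\lambda/C^*$. The total excess over capacity on the leaving links is at most λ, and so is the total deficit.

(ii) Let $u$ be a root, reader or writer, and let $U'\ge U$ be the capacity of its drain. At most one unit of signal passes through $u$. By (i), a pinned link out of $u$ carries between $U'\gamma(a)-2$ and $U'\gamma(a)+1$ units of background, and the drain carries between $U'-1$ and $U'+1$.

The ratio of these two amounts is within $3/(U'-1)\le\eta/2$ of $\gamma(a)$, and hence within η of $\Gamma(a)$. In particular, it lies strictly between 0 and 1. So no pinned link is barred for $t_0$, and the drain receives strictly the largest share. The drain must then be the zero-gap link, and the ratio equals $\Gamma(h_e)$. Now apply (7). ■

Fix such weights from now on. For $u\ne t_0$, define

$$z_u=d_u^{t_1}-d_u^{t_0}+d_{t_1}^{t_0}.$$

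Then $z_{t_1}=0$. For $u\notin\{t_0,t_1\}$ and links $e=(u,v)$ with $v\ne t_0$, we have

$$g_e=h_e+z_v-z_u,\qquad z_u=\min_{e=(u,v),\ v\ne t_0}(h_e+z_v). \tag{8}$$

The second identity holds because the smallest $g_e$ at $u$ is zero. In other words, the signal sees the background gaps as link lengths. By Lemma 2(ii),

$$\text{a pinned link with } g_e\le h_e \text{ is not barred for } t_1 . \tag{9}$$

The *value* of inverter $i$ is $x_i=z_{v_i}\ge0$. By (8), it equals the background gap of the link $v_i\to t_1$.

### 5.4 Each Inverter Works

**Lemma 3.** *Let $\mu_i=\min_{j\in J_i}x_j$. If $\mu_i\le\tau_i-5\delta$, then $x_i>X$. If $\mu_i\ge\tau_i+5\delta$, then $x_i=0$.*

**Proof:** We write $y=a\pm b$ for $|y-a|\le b$, and examine the four nodes in turn.

*Writer.* By (8) and Lemma 2, $z_{p_i}=a_0\pm\delta$ whatever the value of $x_i$.

Suppose $x_i\le X$. Then $x_i\le z_{p_i}$, so each of the $k$ links $p_i\to v_i$ has $g_e\le h_e\le a_0+\delta\le a_3$. By (9) none is barred, and their Γ-values sum to at least $k\Gamma(a_3)\ge1/\lambda$. Thus, if $x_i\le X$, the writer sends at least a fraction $1-\lambda$ of its signal to $v_i$.

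*Reader.* With $\Omega=a_0+\tau^+$, (8) gives

$$z_{q_i}=\min\{a_1+\mu_i,\ a_3+a_0\}\pm2\delta=a_1+\min\{\mu_i,\Omega\}\pm2\delta .$$

By (5), $z_{q_i}-z_{p_i}\ge7\delta$. Each of the $k$ links $q_i\to p_i$ therefore has $g_e\le h_e-7\delta\le a_3$ and is not barred. Consequently each link $q_i\to v_j$ receives at most a fraction λ of the reader's signal. This holds for every inverter, whatever its inputs.

*Root.* In (8), the route through $q_i$ has length $2a_1+\min\{\mu_i,\Omega\}\pm3\delta$, and the direct link has length $a_1+\tau_i\pm\delta$. By (5) the direct link is shorter, so the signal gap of $r_i\to q_i$ is

$$g=a_1+\min\{\mu_i,\Omega\}-\tau_i\pm4\delta .$$

Let $I_i$ be the amount of signal on this link. It equals $\sigma(g)$, or 0 if the link is barred.

- If $\mu_i\le\tau_i-5\delta$, then $g\le a_1-\delta$, and by (9) the link is not barred. By (6), $I_i\ge\kappa+6\lambda$.
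- If $\mu_i\ge\tau_i+5\delta$, then $g\ge a_1+\delta$, since also $\Omega\ge\tau_i+5\delta$. By (6), $I_i\le\kappa-6\lambda$.

*Valve.* Let $\phi_i$ be the signal arriving at $v_i$. All of it leaves on $v_i\to t_1$, so $\phi_i\le\kappa+\lambda$ by Lemma 2(i).

In the first case, suppose $x_i\le X$. The estimates for the reader and writer give

$$\phi_i\ge I_i(1-2\lambda)(1-\lambda)\ge I_i-3\lambda\ge\kappa+3\lambda,$$

which is impossible. Hence $x_i>X$.

In the second case, at most two other readers send signal to $v_i$, each at most λ. So $\phi_i\le I_i+2\lambda\le\kappa-4\lambda$. Suppose $x_i>0$. Then the zero-gap link for background at $v_i$ is a drain. That drain carries at most $2\lambda$, and no other outgoing link carries more background. The total load on $v_i\to t_1$ is then at most $\kappa-2\lambda$, contrary to Lemma 2(i). Hence $x_i=0$. ■

### 5.5 Decoding the Circuit

Read $x_i=0$ as 0, $x_i>X$ as 1, and anything else as ⊥. This takes only shortest-path computations. By (5), $5\delta\le\tau_i\le X-5\delta$. Lemma 3 therefore shows that the NOT and NAND gates are satisfied, and that PURIFY copies an input in $\{0,1\}$.

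Now let the input $j$ of a PURIFY gate have any value. If $x_j\ge\tau^-+5\delta$, then $b$ is 0 and $o$ is 1. Otherwise $x_j\le\tau^+-5\delta$, so $b'$ is 1 and $o'$ is 0. In either case one output is in $\{0,1\}$, and the circuit is solved.

Finally, we remove parallel links by subdividing each copy and giving both halves its capacity. The new node has a single outgoing link, whose gap is zero. The two halves thus act as one link whose weight is their sum and whose cutoff is that of the first half. Lemmas 2 and 3 allow arbitrary cutoffs, so they still apply.

The resulting network has linear size, bounded out-degree and no path of more than seven links. Only finitely many rational constants are built into the reduction, so no computability assumption on Γ is needed. With Fact 1, this proves the MLU statement of Theorem 2. ■

The reader also shows why the reduction does not apply to PEFT. PEFT takes the number of downstream paths into account [3], so the $k$ parallel links would be visible to the root.

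## 6. CONCLUDING REMARKS

Among non-increasing functions of the shortest-distance gap, those with a jump or a positive limit fail to be optimal on two links. All others are optimal on every network, but their weights are PPAD-hard to find. Changing the allocation function therefore cannot make this family both optimal and tractable, unless PPAD is easy. PEFT avoids the obstruction by changing what routers compute about the paths downstream.

Our lower bound is a worst-case statement. The constant $\varepsilon_\Gamma$ is very small, and the hard networks are directed and have widely varying capacities, so the bound is consistent with the good experimental results in [1, 2]. We leave open whether DEFT weights within some larger constant factor of the optimum can be found in polynomial time.

# Appendix

## A Membership in PPAD

We use the following standard result.

**Fact 2** [11, 15]. *Suppose that each instance specifies a map from a rational box to itself. Suppose the map can be evaluated exactly at rational points in polynomial time, and has Lipschitz constant at most $2^{\mathrm{poly}}$ in the instance size. Then finding a point that the map moves by at most a given positive rational, in the maximum norm, is in PPAD.*

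**Proof of Theorem 3:** Assume that some demand is positive. Linear programming gives the optimal MLU $\xi>0$ and an achievable $\tilde c\le\xi c$. Apply Sec. 4.2 with $\varepsilon\xi\min_e c_e/2$ in place of ε. Because Γ decays polynomially, Λ, $h_0$ and $K$ can be chosen with polynomially many bits. By Lemma 1, it suffices to find $w\in W$ with $\|T(w)-w\|_\infty\le K$.

Let ℓ be the Lipschitz constant of Γ. At each multiple of $2^{-b}$, take a computed approximation of Γ that lies in $[0,1]$ and has error at most $2^{-b}$, using the value 1 at zero. Let $\tilde\Gamma$ interpolate these values linearly. Then $\tilde\Gamma$ is exactly computable, is $(\ell+2)$-Lipschitz, and is within $(\ell+1)2^{-b}$ of Γ. Define $\tilde T$ by (2), using $\tilde\Gamma$. It is evaluated by computing shortest paths and solving rational linear systems.

Under either function, the denominator of each splitting ratio lies in $[1,E]$. Fix a destination, and let $P$ be the matrix of forwarding probabilities among the other nodes that can reach it. The arrival bound of Sec. 2.2 gives $\|(I-P)^{-1}\|_\infty\le NE^N$. For two such matrices,

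$$(I-P)^{-1}-(I-P')^{-1}=(I-P)^{-1}(P-P')(I-P')^{-1}.$$

The loads therefore change by at most $2^{\mathrm{poly}}$ times the largest change in the values $\Gamma(h_e^t)$, where the polynomial does not depend on $b$. Gaps are $2N$-Lipschitz in $w$.

It follows that $\tilde T$ has Lipschitz constant $2^{\mathrm{poly}}$, and that $\|\tilde T-T\|_\infty\le K/2$ on $W$ for some polynomially bounded $b$. By Fact 2, finding a point that $\tilde T$ moves by at most $K/2$ is in PPAD. The map $T$ moves such a point by at most $K$. ■

## B Total Link Cost

Consider any routing $f$ on the network of Sec. 5.5, and put $y=f-c$. Since $c$ is itself achievable, $y$ has zero net flow at every node. It therefore decomposes into undirected cycles that traverse links with $y_e>0$ forward and links with $y_e<0$ backward.

The network is acyclic, so each cycle contains a forward link. Each run of backward links is a directed path and has at most seven links. Hence $\sum_e y_e^-\le7\sum_e y_e^+$, where $y^+$ and $y^-$ are the positive and negative parts of $y$.

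At utilization 1, the link cost has left slope 70 and right slope 500. By convexity,

$$\mathrm{cost}(f)-\mathrm{cost}(c)\ \ge\ 500\sum_e y_e^+-70\sum_e y_e^-\ \ge\ 10\sum_e y_e^+ .$$

So $c$ minimizes the total link cost. Every capacity is at least a constant $c_*>0$ that depends only on Γ. Weights whose cost is within $\varepsilon'_\Gamma=10\,\varepsilon_\Gamma c_*$ of the optimum therefore have MLU at most $1+\varepsilon_\Gamma$, and they solve the circuit. This completes the proof of Theorem 2. ■

## 7. REFERENCES

[1] D. Xu, M. Chiang, and J. Rexford, "Link-state routing can achieve optimal traffic engineering," manuscript, Princeton University, 2007.

[2] D. Xu, M. Chiang, and J. Rexford, "DEFT: Distributed exponentially-weighted flow splitting," in *IEEE INFOCOM*, 2007.

[3] D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Transactions on Networking*, vol. 19, no. 6, 2011. Conference version in *IEEE INFOCOM*, 2008.

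[4] J. H. Fong, A. C. Gilbert, S. Kannan, and M. J. Strauss, "Better alternatives to OSPF routing," *Algorithmica*, vol. 43, no. 1–2, pp. 113–131, 2005.

[5] B. Fortz and M. Thorup, "Increasing Internet capacity using local search," *Computational Optimization and Applications*, vol. 29, no. 1, pp. 13–48, 2004.

[6] M. Chiesa, G. Kindler, and M. Schapira, "Traffic engineering with equal-cost-multipath: An algorithmic perspective," *IEEE/ACM Transactions on Networking*, vol. 25, no. 2, 2017.

[7] K. Xu, H. Liu, J. Liu, and M. Shen, "One more weight is enough: Toward the optimal traffic engineering with OSPF," arXiv:1011.5015, 2010.

[8] N. Michael and A. Tang, "HALO: Hop-by-hop adaptive link-state optimal routing," *IEEE/ACM Transactions on Networking*, vol. 23, no. 6, 2015.

[9] Z. Wang, Y. Wang, and L. Zhang, "Internet traffic engineering without full mesh overlaying," in *IEEE INFOCOM*, 2001.

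[10] R. Cole, Y. Dodis, and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," in *ACM STOC*, 2003.

[11] C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences*, vol. 48, no. 3, pp. 498–532, 1994.

[12] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in *IEEE FOCS*, 2022. arXiv:2209.15149.

[13] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," in *ACM-SIAM SODA*, 2020.

[14] S. M. Griesbach, T. Harks, M. Klimm, M. Markl, and P. Warode, "Carbon pricing in traffic networks," arXiv:2508.09280, 2025.

[15] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, no. 6, pp. 2531–2597, 2010.

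[16] N. Megiddo and C. H. Papadimitriou, "On total functions, existence theorems and computational complexity," *Theoretical Computer Science*, vol. 81, no. 2, pp. 317–324, 1991.
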